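\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Q-Linear Convergence of the Proximal Augmented Lagrangian Method for Non-Convex Conic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
N.~Zhang and Y.~Zhang showed that the inexact proximal augmented Lagrangian method (PALM) for $\mathcal C^2$-cone reducible problems converges locally at a Q-linear rate if the second-order sufficient condition holds and the multiplier mapping is calm. The rate is Q-superlinear if the penalty parameters tend to infinity. We give a short, self-contained proof of their theorem under the same hypotheses. In coordinates in which the constraint set is a cone, one inequality for quadratic forms yields both the growth of the augmented Lagrangian and the error bound for the KKT system. Completing a square then shows that the subproblem is solvable, with a primal-dual step at most six times the distance to the solution set. Convergence follows by summing a geometric series.

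\vskip 12pt\noindent\textbf{Key words}: proximal augmented Lagrangian method, second-order sufficient condition, calmness, cone reducibility, Q-linear convergence.

\vskip 12pt\noindent\textbf{MSC 2020}: 90C30, 90C31, 65K05
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{P}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x)\in K.
\end{equation}
Here $X$ and $H$ are finite-dimensional Euclidean spaces, $f:X\to\mathbb R$ and $g:X\to H$ are twice (Fr\'echet) differentiable, and the non-empty closed convex set $K\subset H$ is $\mathcal C^2$-cone reducible (Definition~\ref{d:red}). Nonlinear, second-order cone and semidefinite programs all have this form \cite{BS}.

For a multiplier $\lambda\in H$ and a penalty parameter $c>0$, the augmented Lagrangian of \eqref{P} is
\[
\mathcal L(x,\lambda,c):=f(x)+\frac c2\dist^2\big(g(x)+c^{-1}\lambda,K\big)-\frac1{2c}\|\lambda\|^2 .
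\]
At the iterate $(x^k,\lambda^k)$, the proximal augmented Lagrangian method (PALM) forms the subproblem
\begin{equation}\label{sub}
\min_{x\in X}\ \mathcal L(x,\lambda^k,c_k)+\frac1{2c_k}\|x-x^k\|^2 .
\end{equation}
It accepts a point $x^{k+1}$ that is stationary up to a tolerance $\epsilon_k\ge0$,
\begin{equation}\label{xup}
\big\|\nabla_x\mathcal L(x^{k+1},\lambda^k,c_k)+c_k^{-1}(x^{k+1}-x^k)\big\|\le\epsilon_k,
\end{equation}
and then sets
\begin{equation}\label{lup}
\lambda^{k+1}=\lambda^k+c_k\Big[g(x^{k+1})-\Pi_K\big(g(x^{k+1})+c_k^{-1}\lambda^k\big)\Big],
\end{equation}
where $\Pi_K$ is the projection onto $K$.

Without the proximal term this is the augmented Lagrangian method (ALM) of Hestenes \cite{Hes} and Powell \cite{Pow}, whose classical local theory \cite{Ber} requires a unique multiplier. Fern\'andez and Solodov \cite{FS} showed that for nonlinear programs the second-order sufficient condition (SOSC) is enough, and Hang and Sarabi \cite{HS21} extended this to piecewise linear-quadratic problems. Non-polyhedral constraints were treated under additional assumptions in \cite{KS,HMS,WD}. Hang and Sarabi \cite{HS23} then covered a large class of composite problems, assuming SOSC and calmness of the multiplier mapping.

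PALM was introduced for convex programs by Rockafellar \cite{Roc}. Izmailov and Solodov \cite{IS} proved its local convergence for nonlinear programs under SOSC. Zhang and Zhang \cite[Theorem~3.1]{ZZ} obtained the corresponding result for \eqref{P} under SOSC and calmness. Their proof, the only one known to us, follows the plan of \cite{HS23} and has four parts:
\begin{enumerate}
\item uniform quadratic growth of $\mathcal L$, taken from the theory of parabolic regularity \cite{MMS} and semi-stable second subderivatives \cite{HS23};
\item an error bound for the Karush--Kuhn--Tucker (KKT) system, taken from \cite{MS,LP};
\item a stability result for the subproblems, followed by a step estimate that is proved by contradiction, with separate cases according to the growth of the penalty parameters;
\item an abstract convergence theorem for generalized equations \cite{Fis,IK}.
\end{enumerate}

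Our aim is to prove the same theorem without invoking any of these results. We use only the inverse function theorem, Taylor's formula, compactness and basic properties of $\Pi_K$. There are two main simplifications. First, we keep a slack variable $y\in K$ and write it in coordinates in which $K$ is a cone. The growth condition and the error bound then follow from the same elementary inequality. Second, we spend only a fixed part $\rho$ of the penalty $c$ on growth. The remaining part $c-\rho$ bounds the multiplier step directly, so that part~3 reduces to completing a square.

Several ingredients are borrowed. Reduction to a cone is the approach of Bonnans and Shapiro \cite[Section~3.4.4]{BS}, and the compactness argument for quadratic forms is that of the Finsler--Debreu lemma \cite{Fin,Deb}. Calmness enters the error bound as in the proof for second-order cone programs in \cite[Theorem~3.1]{HMS}. The device of testing the subproblem at the solution, with the nearest multiplier, is used in \cite{FS,HS23,ZZ}. The closing induction is the standard argument behind Fischer's theorem \cite{Fis}; direct versions of it for the ALM appear in \cite{HMS,HS21}.

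Section~2 proves the second-order inequalities, the error bound and an estimate for the residual after one iteration. Section~3 treats the subproblems and proves the convergence theorem. Section~4 concludes.

\section{Notations and preliminaries}

Product spaces carry the Euclidean norm, and $B_\delta(w)$ is the closed ball with center $w$ and radius $\delta$. Primes denote derivatives. We write $\mathcal T_K(y)$ and $\mathcal N_K(y)$ for the tangent and normal cones of convex analysis, with $\mathcal N_K(y)=\emptyset$ if $y\notin K$.

We use the following standard facts \cite{RW}. The maps $\Pi_K$ and $I-\Pi_K$ are nonexpansive, $I-\Pi_K$ is the gradient of $\frac12\dist^2(\cdot,K)$, and $\mu\in\mathcal N_K(y)$ if and only if $\Pi_K(y+\mu)=y$. In the last case $w-\Pi_K(w+\mu)=(I-\Pi_K)(w+\mu)-(I-\Pi_K)(y+\mu)$ for every $w\in H$. Hence
\begin{equation}\label{proj}
\|w-\Pi_K(w+\lambda)\|\le\|w-y\|+\|\lambda-\mu\|\qquad\text{for all } w,\lambda\in H,\ y\in K,\ \mu\in\mathcal N_K(y).
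\end{equation}

\begin{definition}[{\cite[Definition 3.135]{BS}}]\label{d:red}
The set $K$ is \emph{$\mathcal C^2$-cone reducible} if for each $\bar y\in K$ there are a pointed closed convex cone $C_0$ in a finite-dimensional space $E$, an open neighborhood $N$ of $\bar y$ and a $\mathcal C^2$ map $\Theta:N\to E$ such that $\Theta(\bar y)=0$, $\Theta'(\bar y)$ is onto, and $K\cap N=\Theta^{-1}(C_0)$.
\end{definition}

We use this property in parametric form. Let $W:=\ker\Theta'(\bar y)$. The map $y\mapsto(\Theta(y),\Pi_W(y-\bar y))\in E\times W$ has an invertible derivative at $\bar y$, so it has a local $\mathcal C^2$ inverse $\Psi$. Then $\Psi(0)=\bar y$, the derivative $\Psi'(0)$ is invertible, and for $v$ near $0$,
\[
\Psi(v)\in K\iff v\in D:=C_0\times W .
\]
Since $D$ is a closed cone, each $v\in D$ gives a curve $\Psi(tv)=\bar y+t\Psi'(0)v+\frac12t^2\Psi''(0)(v,v)+o(t^2)$ that lies in $K$ for small $t\ge0$. Therefore
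\begin{equation}\label{tan}
\Psi'(0)v\in\mathcal T_K(\bar y),\qquad \Psi''(0)(v,v)\in\mathcal T^2_K\big(\bar y,\Psi'(0)v\big)\qquad\text{for all }v\in D,
\end{equation}
where
\[
\mathcal T_K^2(\bar y,h):=\big\{w\in H\mid \dist(\bar y+th+\tfrac12t^2w,K)=o(t^2)\text{ as }t\downarrow0\big\}
\]
is the second-order tangent set. Moreover, if $v\in D$ is near $0$ and $\lambda\in\mathcal N_K(\Psi(v))$, then $t\mapsto\langle\lambda,\Psi(tv)\rangle$ has a local maximum at $t=1$, so
\begin{equation}\label{ray}
\langle\lambda,\Psi'(v)v\rangle=0 .
\end{equation}

\subsection{Optimality conditions for conic programming}

Let $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$. From now on we fix a KKT point $\bar z=(\bar x,\bar\lambda)$ of \eqref{P} and put $\bar y:=g(\bar x)$. Thus $\bar\lambda$ belongs to the closed convex set
\[
\Lambda(\bar x):=\{\lambda\in H\mid\nabla_xL(\bar x,\lambda)=0,\ \lambda\in\mathcal N_K(\bar y)\}.
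\]
The critical cone is
\[
C(\bar x):=\{d\in X\mid g'(\bar x)d\in\mathcal T_K(\bar y),\ \langle\bar\lambda,g'(\bar x)d\rangle=0\},
\]
and $\sigma(\lambda,S):=\sup_{w\in S}\langle\lambda,w\rangle$ denotes the support function of a set $S$.

\begin{definition}
The \emph{SOSC} holds at $(\bar x,\bar\lambda)$ if
\begin{equation}\label{sosc}
\langle\nabla^2_{xx}L(\bar x,\bar\lambda)d,d\rangle-\sigma\big(\bar\lambda,\mathcal T_K^2(\bar y,g'(\bar x)d)\big)>0\qquad\text{for all }d\in C(\bar x)\setminus\{0\}.
\end{equation}
\end{definition}

SOSC and cone reducibility enter the rest of the paper only through the next theorem. Its first inequality is a slack-variable form of the uniform growth condition in \cite{HS23}. The second is its counterpart for gradients.

\begin{theorem}\label{t:key}
Suppose that \eqref{sosc} holds. Then there are $\kappa,\rho,\delta>0$ with the following property. If $x\in B_\delta(\bar x)$, $y\in K\cap B_\delta(\bar y)$, $\mu\in\Lambda(\bar x)\cap B_\delta(\bar\lambda)$ and $p:=g(x)-y$, then
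\begin{equation}\label{A}
f(x)-f(\bar x)+\langle\mu,p\rangle+\frac\rho2\|p\|^2\ge\frac\kappa2\|x-\bar x\|^2,
\end{equation}
and, for every $\lambda\in\mathcal N_K(y)\cap B_\delta(\bar\lambda)$,
\begin{equation}\label{B}
\langle\nabla_xL(x,\lambda),x-\bar x\rangle+\langle\mu-\lambda,p\rangle+\rho\|p\|^2\ge\kappa\|x-\bar x\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $x=\bar x+d$ and $y=\Psi(v)$, where $u:=(d,v)\in X\times D$ tends to $0$ as $(x,y)\to(\bar x,\bar y)$. Define
\[
G(u):=g(\bar x+d)-\Psi(v),\qquad \ell_\lambda(u):=f(\bar x+d)-f(\bar x)+\langle\lambda,G(u)\rangle,
\]
so that $p=G(u)$, and let
\[
Q(u):=\ell_{\bar\lambda}''(0)(u,u)=\langle\nabla^2_{xx}L(\bar x,\bar\lambda)d,d\rangle-\langle\bar\lambda,\Psi''(0)(v,v)\rangle .
\]
For $\mu\in\Lambda(\bar x)$ and $u\in X\times D$, the first inclusion in \eqref{tan} gives
\[
s_\mu(u):=\ell_\mu'(0)u=-\langle\mu,\Psi'(0)v\rangle\ge0 .
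\]

Put $P(u):=\|G'(0)u\|^2+s_{\bar\lambda}(u)^2$, and suppose that $P(u)=0$ for some non-zero $u\in X\times D$. Then $g'(\bar x)d=\Psi'(0)v$, and this vector is tangent to $K$ and orthogonal to $\bar\lambda$. So $d\in C(\bar x)$, and $d\neq0$ because $\Psi'(0)$ is invertible. By the second inclusion in \eqref{tan}, $Q(u)$ is at least the left side of \eqref{sosc}, and hence $Q(u)>0$.

It follows that the increasing open sets $\{Q+jP>0\}$, $j=1,2,\dots$, cover the compact set of unit vectors of $X\times D$. One of them must cover it. By compactness and homogeneity there are $\rho,\kappa>0$ such that
\begin{equation}\label{finsler}
Q(u)+\rho P(u)\ge2\kappa\|u\|^2\qquad\text{for all }u\in X\times D .
\end{equation}

In the rest of the proof, $o(\cdot)$ refers to the joint limit $(u,\mu,\lambda)\to(0,\bar\lambda,\bar\lambda)$ with $u\in X\times D$ and $\mu\in\Lambda(\bar x)$. From $p=G'(0)u+O(\|u\|^2)$ and $s_\mu(u)=s_{\bar\lambda}(u)+o(\|u\|)$ we get $P(u)=\|p\|^2+s_\mu(u)^2+o(\|u\|^2)$. Near the limit, $0\le s_\mu(u)\le1/\rho$, so $\rho s_\mu(u)^2\le s_\mu(u)$. Thus \eqref{finsler} gives
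\begin{equation}\label{master}
s_\mu(u)+Q(u)+\rho\|p\|^2\ge2\kappa\|u\|^2+o(\|u\|^2).
\end{equation}
Since $\ell_\lambda=\ell_{\bar\lambda}+\langle\lambda-\bar\lambda,G\rangle$, Taylor's formula for the two fixed maps $\ell_{\bar\lambda}$ and $G$ yields
\begin{align*}
2\ell_\mu(u)&=2s_\mu(u)+Q(u)+o(\|u\|^2),\\
\ell_\lambda'(u)u&=\ell_\lambda'(0)u+Q(u)+o(\|u\|^2),\\
\langle\mu-\lambda,p\rangle&=s_\mu(u)-\ell_\lambda'(0)u+o(\|u\|^2).
\end{align*}
Insert the first line, and then the sum of the other two, into \eqref{master}. As $s_\mu(u)\ge0$, for small $\delta$ we obtain
\[
2\ell_\mu(u)+\rho\|p\|^2\ge\kappa\|u\|^2,\qquad
\ell_\lambda'(u)u+\langle\mu-\lambda,p\rangle+\rho\|p\|^2\ge\kappa\|u\|^2 .
\]
The first inequality implies \eqref{A}. If $\lambda\in\mathcal N_K(y)$, then $\ell_\lambda'(u)u=\langle\nabla_xL(x,\lambda),d\rangle$ by \eqref{ray}, so the second implies \eqref{B}.
\end{proof}

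\subsection{Calmness and the error bound for the KKT system}

The multiplier mapping at $\bar x$ is
\[
M_{\bar x}(a,b):=\{\lambda\in H\mid\nabla_xL(\bar x,\lambda)=a,\ \lambda\in\mathcal N_K(\bar y-b)\},\qquad (a,b)\in X\times H.
\]
It is \emph{calm} at the origin for $\bar\lambda$ if there is $l>0$ such that
\begin{equation}\label{calm}
\dist(\lambda,\Lambda(\bar x))\le l(\|a\|+\|b\|)
\end{equation}
whenever $\lambda\in M_{\bar x}(a,b)$ and $(a,b,\lambda)$ is sufficiently close to $(0,0,\bar\lambda)$. For $z=(x,\lambda)$, define the residual and the error by
\[
r(z):=\|\nabla_xL(x,\lambda)\|+\|g(x)-\Pi_K(g(x)+\lambda)\|,\qquad
e(z):=\dist\big(z,\{\bar x\}\times\Lambda(\bar x)\big).
\]
The following error bound is known \cite{MS,LP}; it goes back to \cite{HG} for nonlinear programs, and \cite{ZD} contains recent related results for semidefinite programs. We derive it from \eqref{B}.

\begin{proposition}\label{p:eb}
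Suppose that \eqref{sosc} and \eqref{calm} hold. Then there are $\beta,\tau>0$ such that
\[
r(z)\le\beta e(z)\quad\text{and}\quad e(z)\le\tau r(z)\qquad\text{for all $z$ near $\bar z$.}
\]
\end{proposition}

\begin{proof}
Let $z=(x,\lambda)$ be near $\bar z$, and write $t:=\|x-\bar x\|$ and $r:=r(z)$. Differentiability of $g$, $f'$ and $g'$ at $\bar x$ gives
\begin{equation}\label{lip}
g(x)-\bar y=O(t),\qquad\nabla_xL(x,\lambda)-\nabla_xL(\bar x,\nu)=O(t+\|\lambda-\nu\|)\quad\text{for all }\nu\in H .
\end{equation}
Taking $\nu=\Pi_{\Lambda(\bar x)}(\lambda)$ and using \eqref{proj} with $\nu\in\mathcal N_K(\bar y)$ proves the first bound.

For the second bound, set
\[
y:=\Pi_K(g(x)+\lambda),\qquad p:=g(x)-y,\qquad\nu:=\lambda+p\in\mathcal N_K(y),\qquad\mu:=\Pi_{\Lambda(\bar x)}(\nu).
\]
Then $(y,\nu,\mu)\to(\bar y,\bar\lambda,\bar\lambda)$ as $z\to\bar z$. Also $\|p\|\le r$, and hence $\nabla_xL(x,\nu)=O(r)$. We have $\nu\in M_{\bar x}(\nabla_xL(\bar x,\nu),\bar y-y)$, and both arguments are $O(t+r)$ by \eqref{lip}. So \eqref{calm} gives $\|\nu-\mu\|=O(t+r)$.

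Now \eqref{B}, with $\nu$ in place of $\lambda$, shows that $t^2\le A(t+r)r$ for a constant $A$. Thus $t\le r$ or $t\le2Ar$. In either case $t=O(r)$, and therefore $e(z)\le t+\|p\|+\|\nu-\mu\|=O(r)$.
\end{proof}

\subsection{The residual after one iteration}

Expanding the square in the definition of $\mathcal L$ gives the familiar slack-variable formula
\begin{equation}\label{slack}
\mathcal L(x,\lambda,c)=\min_{y\in K}\Big\{f(x)+\langle\lambda,g(x)-y\rangle+\frac c2\|g(x)-y\|^2\Big\}.
\end{equation}
The unique minimizer is $y=\Pi_K(g(x)+c^{-1}\lambda)$. For this $y$ and $\lambda^+:=\lambda+c(g(x)-y)$, we have
\begin{equation}\label{grad}
\lambda^+\in\mathcal N_K(y),\qquad\nabla_x\mathcal L(x,\lambda,c)=\nabla_xL(x,\lambda^+).
\end{equation}
Suppose that $(x^{k+1},\lambda^{k+1})$ satisfies \eqref{xup} and \eqref{lup}, and apply \eqref{grad} at $(x^{k+1},\lambda^k,c_k)$. Then $\lambda^+=\lambda^{k+1}$ and $g(x^{k+1})-y=c_k^{-1}(\lambda^{k+1}-\lambda^k)$. Bounding the first term of $r$ by \eqref{xup} and the second by \eqref{proj}, we find
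\begin{equation}\label{res}
r(x^{k+1},\lambda^{k+1})\le\epsilon_k+c_k^{-1}\big(\|x^{k+1}-x^k\|+\|\lambda^{k+1}-\lambda^k\|\big).
\end{equation}

\section{Local convergence analysis for PALM}

We analyze the algorithm of \cite{ZZ} with its stopping test omitted, so that it produces infinite sequences. Write $z^k:=(x^k,\lambda^k)$ and $r_k:=r(z^k)$.

\medskip\noindent\textbf{Algorithm 3.1 (PALM).}
The data are a point $z^0$, a constant $\alpha>0$, penalty parameters $c_k>0$, and a function $\epsilon:\mathbb R_+\to\mathbb R_+$ with $\epsilon(t)=o(t)$ as $t\downarrow0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $\epsilon_k:=\epsilon(r_k)$.
\item Choose any $z^{k+1}$ that satisfies \eqref{xup}, \eqref{lup} and
\begin{equation}\label{loc}
\|x^{k+1}-x^k\|+\|\lambda^{k+1}-\lambda^k\|\le\alpha r_k .
\end{equation}
\end{enumerate}

The next proposition gives both the solvability of the subproblem and the length of the step. It does not need calmness.

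\begin{proposition}\label{p:step}
Suppose that \eqref{sosc} holds, and let $\rho$ be as in Theorem~\ref{t:key}. There is a neighborhood of $\bar z$ such that, for every $z=(x,\lambda)$ in it and every $c\ge2\rho$, the function
\[
F(\xi):=\mathcal L(\xi,\lambda,c)+\frac1{2c}\|\xi-x\|^2
\]
has a local minimizer $x^+$ for which
\[
\|x^+-x\|+\|\lambda^+-\lambda\|\le6\,e(z),\qquad\text{where }\lambda^+:=\lambda+c\big[g(x^+)-\Pi_K(g(x^+)+c^{-1}\lambda)\big].
\]
\end{proposition}

\begin{proof}
Take $\delta$ from Theorem~\ref{t:key} and $z\in B_\delta(\bar z)$. Then $\mu:=\Pi_{\Lambda(\bar x)}(\lambda)$ lies in $B_\delta(\bar\lambda)$, and $e(z)^2=\|x-\bar x\|^2+\|\lambda-\mu\|^2$. Let $(x^+,y^+)$ minimize
\[
\phi(\xi,y):=f(\xi)+\langle\lambda,g(\xi)-y\rangle+\frac c2\|g(\xi)-y\|^2+\frac1{2c}\|\xi-x\|^2
\]
over the compact set $B_\delta(\bar x)\times(K\cap B_\delta(\bar y))$, and put $p:=g(x^+)-y^+$. By \eqref{A} and $c-\rho\ge c/2$,
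\[
\langle\lambda-\mu,p\rangle+\frac c4\|p\|^2+\frac1{2c}\|x^+-x\|^2
\le\phi(x^+,y^+)-f(\bar x)\le\phi(\bar x,\bar y)-f(\bar x)=\frac1{2c}\|x-\bar x\|^2 .
\]
Multiply by $4c$ and complete the square:
\[
\|cp+2(\lambda-\mu)\|^2+2\|x^+-x\|^2\le2\|x-\bar x\|^2+4\|\lambda-\mu\|^2\le4e(z)^2 .
\]
Consequently,
\begin{equation}\label{six}
\|x^+-x\|\le2e(z),\qquad\|cp\|\le4e(z).
\end{equation}

In particular $\|p\|\le2e(z)/\rho$. So $x^+\to\bar x$ and $y^+=g(x^+)-p\to\bar y$ as $z\to\bar z$, uniformly in $c\ge2\rho$. For $z$ in a neighborhood independent of $c$, the points $x^+$ and $y^+$ therefore lie in the interiors of their balls. Then $y^+$ is a local, hence global, minimizer of the convex function $\phi(x^+,\cdot)$ on $K$. This means that $y^+=y(x^+)$, where $y(\xi):=\Pi_K(g(\xi)+c^{-1}\lambda)$. Thus $\lambda^+-\lambda=cp$, and \eqref{six} gives the step bound.

For $\xi$ near $x^+$, continuity gives $y(\xi)\in B_\delta(\bar y)$. By \eqref{slack}, $F(\xi)=\phi(\xi,y(\xi))\ge\phi(x^+,y^+)=F(x^+)$, so $x^+$ is a local minimizer of $F$.
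\end{proof}

We can now prove \cite[Theorem~3.1]{ZZ}. The statement below also records that any linear rate $q$ can be prescribed.

\begin{theorem}[Well-posedness and convergence of inexact PALM]\label{t:main}
Let $\bar z=(\bar x,\bar\lambda)$ be a KKT point of \eqref{P} at which the SOSC \eqref{sosc} holds, and let $M_{\bar x}$ be calm at the origin for $\bar\lambda$. Then there is $\hat\alpha>0$ with the following property. For every $\alpha\ge\hat\alpha$, every tolerance function $\epsilon(t)=o(t)$ and every $q\in(0,1)$, there are $\bar c,\varepsilon_0>0$ such that, whenever $z^0\in B_{\varepsilon_0}(\bar z)$ and $c_k\ge\bar c$ for all $k$:
\begin{enumerate}
\item[(a)] Step~2 of Algorithm~3.1 can be carried out at every iteration, regardless of the earlier choices. One can always take $x^{k+1}$ to be a local minimizer of \eqref{sub}.
\item[(b)] Every sequence generated by the algorithm converges to a point $\hat z=(\bar x,\hat\lambda)$ with $\hat\lambda\in\Lambda(\bar x)$. There are numbers $q_k\in[0,q]$ such that, for all $k\ge0$,
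\[
\|z^{k+1}-\hat z\|\le q_k\|z^k-\hat z\|,\qquad e(z^{k+1})\le q_k\,e(z^k).
\]
Thus both $z^k\to\hat z$ and $\dist(z^k,\{\bar x\}\times\Lambda(\bar x))\to0$ at a Q-linear rate.
\item[(c)] If $c_k\to\infty$, then $q_k\to0$, so both rates are Q-superlinear.
\end{enumerate}
\end{theorem}

\begin{proof}
With $\rho$ from Theorem~\ref{t:key} and $\beta,\tau$ from Proposition~\ref{p:eb}, put
\[
\hat\alpha:=6\tau,\qquad\theta:=\min\Big\{\frac12,\frac q{2\alpha\beta}\Big\},\qquad\bar c:=\max\Big\{2\rho,\frac{2\alpha}\theta\Big\}.
\]
Choose $\eta>0$ so that Propositions~\ref{p:eb} and~\ref{p:step} apply on $B_\eta(\bar z)$ and $\epsilon(t)\le\theta t/2$ for $0<t\le\beta\eta$. Let $\varepsilon_0:=\eta/(1+2\alpha\beta)$.

Suppose that $z^k\in B_\eta(\bar z)$, so that $r_k\le\beta\eta$. Proposition~\ref{p:step} gives a local minimizer of \eqref{sub} whose primal-dual step is at most $6e(z^k)\le\alpha r_k$. It satisfies \eqref{xup} with zero left side, so Step~2 can be carried out. If $r_k>0$, then for \emph{any} $z^{k+1}$ allowed by Step~2, \eqref{res} and \eqref{loc} give
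\begin{equation}\label{contr}
r_{k+1}\le\theta_kr_k,\qquad\theta_k:=\frac{\epsilon(r_k)}{r_k}+\frac\alpha{c_k}\le\theta\le\frac12 .
\end{equation}
If $r_k=0$, then \eqref{loc} forces $z^{k+1}=z^k$, and $r_{k+1}\le\theta_kr_k$ holds with $\theta_k:=0$. Hence, if $z^0,\dots,z^k\in B_\eta(\bar z)$, then
\[
\|z^{k+1}-\bar z\|\le\varepsilon_0+\alpha\sum_{j=0}^kr_j\le\varepsilon_0+2\alpha r_0\le(1+2\alpha\beta)\varepsilon_0=\eta .
\]
By induction, all iterates lie in $B_\eta(\bar z)$. This proves (a), and $r_{k+1}\le\theta_kr_k$ for all $k$.

It follows that $\sum_{j\ge k}\|z^{j+1}-z^j\|\le2\alpha r_k$. So $z^k$ converges to some $\hat z$, and $\|z^k-\hat z\|\le2\alpha r_k$. Since $e(z^k)\le\tau r_k\to0$, the limit lies in the closed set $\{\bar x\}\times\Lambda(\bar x)$. With $q_k:=2\alpha\beta\theta_k\le q$, we obtain
\[
e(z^{k+1})\le\|z^{k+1}-\hat z\|\le2\alpha r_{k+1}\le2\alpha\theta_kr_k\le q_k\,e(z^k)\le q_k\|z^k-\hat z\| .
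\]
This chain contains both inequalities in (b). If $c_k\to\infty$, then $\theta_k\to0$ because $r_k\to0$ and $\epsilon(t)=o(t)$. This proves (c).
\end{proof}

\begin{remark}
In \cite{ZZ} the multiplier update is printed as
\[
\lambda^{k+1}=c_kg(x^{k+1})+\lambda^k-\Pi_K\big(c_kg(x^{k+1})+\lambda^k\big).
\]
When $K$ is a cone, this coincides with \eqref{lup}. For other sets it must be read as \eqref{lup}, which is the update that gives the relations \eqref{grad} used in \cite{ZZ}. Indeed, take $f=0$, $g(x)=x$, $K=\{1\}\subset\mathbb R$ and $c_k\ge2$. The printed formula becomes $\lambda^{k+1}-\lambda^k=c_kx^{k+1}-1$, which rules out convergence to the KKT point $(1,0)$.
\end{remark}

\begin{remark}
The conclusion of Theorem~\ref{t:main} itself implies the error bound and calmness. By (a) and (b), every $z^0\in B_{\varepsilon_0}(\bar z)$ satisfies
\[
(1-q)e(z^0)\le e(z^0)-e(z^1)\le\|z^1-z^0\|\le\alpha r(z^0).
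\]
For $z^0=(\bar x,\lambda)$ with $\lambda\in M_{\bar x}(a,b)$, we have $r(z^0)\le\|a\|+\|b\|$ by \eqref{proj}, and \eqref{calm} follows. So the calmness hypothesis cannot be weakened.
\end{remark}

\section{Conclusion}

The theorem of Zhang and Zhang follows from three elementary estimates. The inequality \eqref{finsler} for quadratic forms gives growth and, together with calmness, the error bound. The bound \eqref{six} provides a short step uniformly in the penalty parameter. The estimate \eqref{res} shows that every short step contracts the residual. As in the original theorem, no constraint qualification, strict complementarity or uniqueness of the multiplier is assumed, and the second derivatives of $f$ and $g$ need not be continuous.

\end{document}
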